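# Which Markov chains can be predicted without knowing the alphabet?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. samples, estimators of Good-Turing (GT) type predict the next symbol, including the event that it is new, almost as well as an oracle that knows the distribution up to relabeling. This holds for every alphabet size. We determine the spectra for which the guarantee extends to samples with memory.

Consider all stationary Markov chains on finite alphabets whose non-trivial singular values are bounded by a fixed sequence $s_1\ge s_2\ge\cdots$. We prove that the minimax log-loss regret, averaged over $n$ steps, tends to zero if and only if $\sum_{m<j\le 2^m}s_j^2\to0$. The same criterion holds for general stationary sources, with singular values measured between past and future.

For Markov chains we also find rates. If $s_j=j^{-\alpha}$ with $\alpha>1/2$, the regret has order $(\ln n)^{1/2-\alpha}$. If $s_j$ decays faster than every power of $j$, it is $\eta_n^{1+o(1)}$, where $\eta_n=\max_m(s_1\cdots s_m/n)^{2/(2m+3)}$. For fixed rank $r$, it is $n^{-2/(2r+1)}$ up to logarithmic factors. One predictor attains all the upper bounds, without knowing $s$ and without a spectral gap. We make no claim about its computational cost.

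## 1 Introduction

The GT estimator [1] assigns probability to symbols that have not yet been seen. Its strongest justification is a competitive one. Orlitsky, Santhanam and Zhang [2] showed that a modified GT estimator has vanishing per-symbol regret against the best predictor tuned to the source, among predictors that ignore the names of the symbols. This holds uniformly over all i.i.d. sources. The optimal rate is $n^{-2/3}$ up to logarithmic factors (Acharya et al. [3]; see also Shamir [4]). Versions for a single prediction appear in [5, 6].

GT is mostly applied to text, which has memory. Chandra, Thangaraj and Rajaraman [7] asked how it behaves on Markov samples. They bounded its risk for the missing stationary mass when the transition probability matrix (t.p.m.) has rank 2, and left a spectral understanding of arbitrary t.p.ms open. That scalar can now be estimated at the optimal rate under a mixing-time bound [8, 9].

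A language model needs the entire next-symbol distribution, and much less is known about this task. Dhulipala and Orlitsky [10] obtained vanishing regret for hidden Markov models with few states. Falahatgar et al. [11] began a competitive study of bigram smoothing, and [6] lists competitive $N$-gram estimation as an open direction.

Here we take up the full prediction task from the spectral viewpoint of [7], using the singular values of the t.p.m. We know of no earlier necessary and sufficient spectral condition for it, and of no earlier minimax rates under spectral decay.

## 2 Patterns and singular values of a Markov chain

A *source* is a stationary process $X=(X_t)_{t\in\mathbb Z}$ on a finite alphabet $\mathcal X$ of any size, with marginal distribution $\pi>0$. The *pattern* $\Psi^n$ of $X^n=(X_1,\dots,X_n)$ replaces each symbol by its order of first appearance. For instance, "to be or not to be" has pattern $123412$.

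A *predictor* is a distribution $Q$ on patterns of length $n$. Its conditional $Q(\cdot\mid\Psi^t)$ gives a probability to each symbol seen so far and to the event "new". For a known source, the best predictor under log loss is the true pattern law $P_{\Psi^n}$. The regret and the minimax regret are

$$\mathrm{Reg}_n(Q,X)\triangleq\frac1nD(P_{\Psi^n}\|Q)=\frac1n\sum_{t=1}^{n-1}E\,D\big(P(\cdot\mid\Psi^t)\,\|\,Q(\cdot\mid\Psi^t)\big),\tag{1}$$

$$\rho_n(\mathcal P)\triangleq\inf_Q\sup_{X\in\mathcal P}\mathrm{Reg}_n(Q,X).$$

For a finite-valued pair $(U,V)$ with positive marginals $\mu,\nu$, let $1=\sigma_0\ge\sigma_1\ge\cdots$ be the singular values of the matrix
$$\big[\Pr(U=u,V=v)/\sqrt{\mu_u\nu_v}\big],$$
padded with zeros. Replacing $U$ or $V$ by a function of it compresses this matrix by an isometry, so no $\sigma_j$ increases.

An *envelope* is a sequence $1\ge s_1\ge s_2\ge\cdots\ge0$. Let $\mathcal S(s)$ be the class of sources for which the pair $\big((X_{1-\ell},\dots,X_0),(X_1,\dots,X_\ell)\big)$ satisfies $\sigma_j\le s_j$ for all $j,\ell\ge1$. Let $\mathcal M(s)$ consist of the Markov chains in $\mathcal S(s)$. For a chain with t.p.m. $P$, the Markov property shows that these $\sigma_j$ are the singular values of $[\sqrt{\pi_x}P_{xy}/\sqrt{\pi_y}]$ for every $\ell$.

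Throughout,
$$L\triangleq\ln n,\qquad \tau(u,v)\triangleq\Big(\sum_{u<j\le v}s_j^2\Big)^{1/2}.$$
The envelope is fixed as $n\to\infty$. The letter $C$ denotes absolute constants, while constants in $\asymp$ and $o(\cdot)$ may depend on $s$.

## 3 Main Results

All upper bounds below are attained by one predictor $Q_n^*$, which depends only on $n$. It averages over groupings of the symbols into classes, models the sequence of classes, and runs an i.i.d. pattern predictor inside each class.

### 3.1 Convergence of the regret

**Theorem 1.** *For every envelope $s$, the following are equivalent:*

1. $\rho_n(\mathcal M(s))\to0$;
2. $\rho_n(\mathcal S(s))\to0$;
3. $\sum_{m<j\le2^m}s_j^2\to0$ *as* $m\to\infty$.

The criterion ignores any finite number of singular values, so it does not involve the spectral gap. Conversely, the chains in our lower bounds all have $\sigma_1\le1/2$. Fast decay of correlations is therefore neither necessary nor sufficient.

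Square-summability implies the criterion but is strictly stronger. To see this, put $m_0=1$, $m_{i+1}=2^{m_i}$, $s_1=1$, and $s_j^2=1/((i+1)m_{i+1})$ for $m_i<j\le m_{i+1}$. Then $\sum s_j^2=\infty$, while each interval $(m,2^m]$ meets at most two blocks.

### 3.2 Minimax rate for polynomial decay

**Theorem 2.** *Suppose all $s_j>0$ and $b_1\le s_{2j}/s_j\le b_2$ for all large $j$, where $0<b_1\le b_2<1/\sqrt2$. Then*
$$\rho_n(\mathcal M(s))\asymp s_{\lceil\ln n\rceil}\sqrt{\ln n}.$$

### 3.3 Minimax rate for fast decay and finite rank

**Theorem 3.** *Suppose $j^\alpha s_j\to0$ for every $\alpha$, and let*
$$\eta_n\triangleq\max_{m\ge0}\Big(\frac{s_1\cdots s_m}{n}\Big)^{2/(2m+3)}.$$
*Then $\rho_n(\mathcal M(s))=\eta_n^{1+o(1)}$. If $s$ has exactly $r-1$ non-zero terms, there is $c_s>0$ such that for all large $n$,*
$$c_s\,n^{-2/(2r+1)}\le\rho_n(\mathcal M(s))\le n^{-2/(2r+1)}(\ln n)^C.$$

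When the $r-1$ non-zero terms equal $1$, the class $\mathcal M(s)$ consists of all stationary chains of rank at most $r$. This is ordinary matrix rank; no non-negative factorization is assumed.

### 3.4 Illustrations and the missing mass

| Stationary Markov class | Minimax regret |
|---|---|
| rank 1 (i.i.d., known [3]) | $n^{-2/3+o(1)}$ |
| rank at most 2 | $n^{-2/5+o(1)}$ |
| rank at most $r$ | $n^{-2/(2r+1)+o(1)}$ |
| $s_j=e^{-aj}$, $a>0$ | $\exp\big(-(1+o(1))\sqrt{2a\ln n}\big)$ |
| $s_j=j^{-\alpha}$, $\alpha>1/2$ | $\asymp(\ln n)^{1/2-\alpha}$ |
| $s_j=j^{-\alpha}$, $0\le\alpha\le1/2$ | does not tend to $0$ |

The upper bounds also apply to the missing mass in the current context,
$$M_t\triangleq\Pr\big(X_{t+1}\notin\{X_1,\dots,X_t\}\mid X^t\big).$$
For a chain, $M_t$ weights the unseen symbols by the row of $X_t$, whereas [7] weights them by $\pi$.

**Corollary 4.** *For every source, $\widehat M_t=Q_n^*(\mathrm{new}\mid\Psi^t)$ satisfies*
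$$\frac1n\sum_{t=1}^{n-1}\Big(E(\widehat M_t-M_t)^2-\min_fE\big(f(\Psi^t)-M_t\big)^2\Big)\le\tfrac12\mathrm{Reg}_n(Q_n^*,X),$$
*where $f$ may depend on the source.*

*Proof.* The minimizer is $P(\mathrm{new}\mid\Psi^t)$, and the $t$-th summand is its mean squared distance from $\widehat M_t$. Apply Pinsker's inequality in (1). ∎

## 4 Conclusion and Future Directions

For classes defined by a singular value envelope, the competitive guarantee of GT survives memory exactly when $\tau(m,2^m)\to0$. For Markov chains, we found the order of the regret under regular polynomial decay and its exponent under fast decay.

These results concern stationary sources and regret averaged over time. They do not bound the error at one prescribed step. We also leave open efficient computation, rates for irregular envelopes, and rates for $\mathcal S(s)$.

## 5 Proofs of Theorems 1–3, Upper bounds

We use two lemmas, proved in Appendix A. The first reduces prediction to finding classes that lose little mutual information. This objective for word classes is due to Brown et al. [12].

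**Lemma 5.** *For each $n\ge3$ there is a predictor $Q_n^*$ with the following properties.*

*(a) Let $X$ be a stationary Markov chain. Let $c',c''$ be maps on $\mathcal X$ with $M',M''$ values, where $M=M'M''\le n$. Then*
$$\mathrm{Reg}_n(Q_n^*,X)\le I(X_1;X_2\mid c'(X_1))+I(X_1;X_2\mid c''(X_2))+CL^C(M/n)^{2/3}.$$

*(b) Let $X$ be any source, $M,B\in\{1,\dots,n\}$ and $c:\mathcal X\to\{0,\dots,M\}$. Obtain $Z_t$ from $X_t$ by merging class $0$ into one symbol $\diamond$. Put $U=(Z_{-n},\dots,Z_{-1})$ and $V=(Z_1,\dots,Z_n)$. Then*
$$\begin{aligned}\mathrm{Reg}_n(Q_n^*,X)\le{}&I(Z_0;U,V\mid c(X_0))+\frac{I(U;Z_0,V)}B+CL^C\Big[\Big(\frac Mn\Big)^{2/3}+\frac{(M+1)^B}n\Big]\\&+2L\sum_{\ell=1}^n\Pr\big(X_0=X_\ell,\ c(X_0)=0\big).\end{aligned}$$

The second lemma builds classes from the spectrum.

**Lemma 6.** *Let $(U,V)$ have singular values $\sigma_j\le s_j$ for $j\ge1$. Fix an integer $m\ge0$ and reals $\theta>0$, $\Lambda\ge3$. Put $e_m=(\sum_{j>m}\sigma_j^2)^{1/2}$.*

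*(a) Some map $c$ with at most $5\ln\Lambda\prod_{j\le m}8\max(1,s_j/\theta)$ values satisfies*
$$I(U;V\mid c(U))\le C\big(\sqrt m\,\theta+e_m+\sqrt m/\Lambda\big).$$

*(b) Some map $c$ with at most $5\ln\Lambda\prod_{j\le m}8\max(1,s_j/\theta)^{1/2}$ values satisfies*
$$I(U;V\mid c(U))\le C(\ln\Lambda)^2\big(m\theta+e_m+(m+1)/\Lambda\big).$$

The square root in the class count of part (b) gives the sharp exponent in Theorem 3.

### 5.1 Theorem 1: condition 3 implies condition 2

Fix $X\in\mathcal S(s)$. All estimates below are uniform in $X$. Let class $0$ be $\mathcal D=\{x:\pi_x<n^{-6}\}$, and define $Z,U,V$ as in Lemma 5(b).

*Repeats of rare symbols.* Let $A$ be the normalized joint matrix of $(X_0,X_\ell)$. Its singular value decomposition gives $A=A_1+A_2$, where $A_1$ has nuclear norm at most $n^4$ and $\|A_2\|\le s_{n^4}$. Therefore
$$\Pr(X_0=X_\ell\in\mathcal D)=\sum_{x\in\mathcal D}\pi_xA_{xx}\le n^{-2}+s_{n^4}.$$
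Condition 3 and monotonicity give $js_j^2\to0$. So the last term of Lemma 5(b) is $O(L/n)$.

*Classes for the past and the future.* Each of $U,V$ takes at most $N=(n^6+1)^n$ values. Let $m=\lfloor\ln\ln\ln n\rfloor$. For large $n$, five iterations of $x\mapsto2^x$ take $m$ beyond $N$. Condition 3 then gives $\tau(m,N)\to0$.

Apply Lemma 6(a), with $\theta=1/m$ and $\Lambda=m$, to the pairs $(U,(Z_0,V))$ and $(V,(U,Z_0))$. Both have $e_m\le\tau(m,N)$. We obtain maps $c',c''$, each with at most $5(8m)^m\ln m\le L^{1/4}$ values, such that
$$I(U;Z_0,V\mid c'(U))+I(V;U,Z_0\mid c''(V))=o(1).\tag{2}$$

*Classes for the symbols.* The variable $O=(c'(U),c''(V))$ has at most $\sqrt L$ values. Classify $x\notin\mathcal D$ by the vector $\big(\lfloor L\Pr(O=i\mid Z_0=x)\rfloor\big)_i$. This uses $M\le(L+1)^{\sqrt L}$ labels.

The laws of $O$ given $Z_0$ and given $c(X_0)$ differ by at most $1/L$ in each coordinate. Their entropies therefore differ by at most $(\ln L)/\sqrt L$. By the chain rule and (2),
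$$\begin{aligned}I(Z_0;U,V\mid c(X_0))&=I(Z_0;O\mid c(X_0))+I(Z_0;U\mid O,c(X_0))+I(Z_0;V\mid U,O,c(X_0))\\&\le\frac{\ln L}{\sqrt L}+I(U;Z_0,V\mid c'(U))+I(V;U,Z_0\mid c''(V))=o(1).\end{aligned}$$

*Blocks.* By Jensen's inequality, the mutual information of any pair is at most $\ln\sum_{j\ge0}\sigma_j^2$. Thus $I(U;Z_0,V)\le\ln(m+2)$ for large $n$. Take $B=\lfloor L^{1/3}\rfloor$, so that $(M+1)^B=n^{o(1)}$. Every term in Lemma 5(b) now tends to zero.

Condition 2 implies condition 1 because $\mathcal M(s)\subset\mathcal S(s)$. ∎

### 5.2 Theorem 2

Decrease $b_1$ so that $s_{2j}\ge b_1s_j$ for all $j$, and put $\kappa=\log_2(1/b_1)$. Then $s_j/s_m\le(2m/j)^\kappa$ for $j\le m$. For $m=\lfloor\varepsilon L\rfloor$ with $\varepsilon=\varepsilon(s)$ small,
$$\prod_{j\le m}8s_j/s_m\le\big(8(2e)^\kappa\big)^m\le n^{1/4}.$$
Summing over dyadic blocks gives $\tau(m,\infty)^2\le ms_m^2/(1-2b_2^2)$ for large $n$.

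Apply Lemma 6(a) to $(X_1,X_2)$ and $(X_2,X_1)$, with $\theta=s_m$ and $\Lambda=n$. Then $M\le25L^2\sqrt n$, and Lemma 5(a) bounds the regret by $O(\sqrt m\,s_m+n^{-1/4})$. Since $s_m\asymp s_{\lceil L\rceil}\ge s_1(2\lceil L\rceil)^{-\kappa}$, the upper bound follows. ∎

### 5.3 Theorem 3

Write $\eta=\eta_n$, so $\eta\ge n^{-2/3}$. In the definition of $\eta$, the terms with $m\le\sqrt L$ are at most $e^{-2L/(2\sqrt L+3)}$. For larger $m$, use $(s_1\cdots s_m)^{1/m}=O(m^{-\alpha})$, valid for every $\alpha$. It follows that the maximum is attained and that
$$L=\eta^{-o(1)}.\tag{3}$$

Let $\theta=64\eta$ and $m=\#\{j:s_j>\theta\}$. By the definition of $\eta$,
$$64^m\le\prod_{j\le m}s_j/\eta\le n\eta^{3/2}.$$
In particular $m\le L$. Apply Lemma 6(b) to $(X_1,X_2)$ and $(X_2,X_1)$ with $\Lambda=n$. This gives $M\le25L^2n\eta^{3/2}\le n$ for large $n$. By Lemma 5(a),
$$\mathrm{Reg}_n(Q_n^*,X)\le CL^C\big(\eta+\tau(m,\infty)\big).$$

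For each $\varepsilon\in(0,1)$, we have $\tau(m,\infty)^2\le\theta^{2-2\varepsilon}\sum_js_j^{2\varepsilon}$, and the series converges. With (3), the regret is at most $\eta^{1-o(1)}$.

If $s$ has $r-1$ non-zero terms, then $\eta\le n^{-2/(2r+1)}$, and $\tau(m,\infty)=0$ for large $n$. ∎

## 6 Proofs of Theorems 1–3, Lower bounds

We construct chains whose samples reveal more information about each symbol than it takes to name that symbol. Subtracting the cost of the names is a familiar idea in i.i.d. pattern bounds; compare [4].

### 6.1 A family of chains

The alphabet has a hub $\circ$, words $x\in\{1,\dots,K\}$, and probes $j^+,j^-$ for $1\le j\le J$, where $K,J\le n$. Fix numbers $f_j>0$ and $g_j,p_j\ge0$ with
$$\sum_j(f_j+g_j+p_j)\le1/40.\tag{4}$$
Let $\Theta=(a_{x0},a_{xj},b_{xj})$ have independent entries, uniform on $[1,2]$. Define matrices $G,H$ by
$$G(x,j^+)=\frac{f_ja_{xj}}K,\qquad G(j^-,y)=\frac{f_jb_{yj}}K,\qquad H(\circ,j^+)=H(j^-,\circ)=p_j.$$
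In the *untied* version, $g_j=0$. In the *tied* version, $g_j\ge f_j$, and we also set
$$G(x,y)=\sum_j\frac{g_ja_{xj}b_{yj}}{K^2},\qquad G(j^-,j^+)=\frac{f_j^2}{g_j}.$$
All other entries are zero.

Put $\pi_x=a_{x0}/(8K)$. Let $\pi_{j^+}$ be the sum of column $j^+$ of $G+H$, and $\pi_{j^-}$ the sum of row $j^-$. Both lie in $[f_j+p_j,\,3f_j+p_j]$. The hub receives the remaining mass, which exceeds $1/2$.

By (4), the vectors $d=\pi-(G+H)\mathbf 1$ and $d'=\pi-(G+H)^T\mathbf 1$ are non-negative. They have equal sums. Hence
$$F=G+H+d\,d'^T/\|d\|_1$$
has both marginals equal to $\pi$, and $P_{uv}=F(u,v)/\pi_u$ defines a stationary chain. Since $d'_{j^+}=d_{j^-}=0$, the matrices $F$ and $G$ agree at $(x,j^+)$ and at $(j^-,y)$.

A tilde will denote division of entry $(u,v)$ by $\sqrt{\pi_u\pi_v}$. The last term of $F$ has rank one, so the Eckart–Young theorem gives
$$\sigma_i\le\|\widetilde G+\widetilde H-A\|\quad\text{whenever }\operatorname{rank}A<i.\tag{5}$$
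Also, $\widetilde H$ has rank at most 2 and norm at most $2(\sum_jp_j)^{1/2}$.

**Lemma 7.** *Suppose $\sigma_1\le1/2$ for every $\Theta$, and the chain lies in $\mathcal M(s)$ with probability at least $1-n^{-2}$. Put*
$$T=\frac nK,\qquad\iota(\lambda)=\max\Big\{\frac12\ln\frac\lambda{400},\ \frac{\min(1,\lambda)}{1500}\Big\}.$$
*Then*
$$n\rho_n(\mathcal M(s))\ge K\Gamma-C(J+1)L,\qquad\Gamma\triangleq\iota(T/8)+2\sum_{j=1}^J\iota(Tf_j)-\ln K.$$

*Proof.* Each coordinate $\xi$ of $\Theta$ has a set $\mathcal E$ of pairs with $F(\mathcal E)=f\xi/K$. For $a_{xj}$ and $b_{xj}$ it is a single pair, with $f=f_j$. For $a_{x0}$ it is $\{x\}\times\mathcal X$, with $f=1/8$.

Given $\Theta$, the indicators of $(X_t,X_{t+1})\in\mathcal E$ have correlation at most $2^{1-\ell}$ at lag $\ell\ge1$. Their sum over $t<n$ therefore has variance at most $5(n-1)F(\mathcal E)$. Rescaling it gives an estimator $\hat\xi$ with $E[\hat\xi\mid\Theta]=\xi$ and mean squared error at most $20/\lambda$, where $\lambda=Tf$.

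The Gaussian maximum entropy bound gives $I(\xi;X^n)\ge\frac12\ln(\lambda/400)$. The Pinsker and Cauchy–Schwarz inequalities give
$$I(\xi;X^n)\ge2\operatorname{Var}\big(E[\xi\mid X^n]\big)\ge\frac{2\operatorname{Cov}(\xi,\hat\xi)^2}{\operatorname{Var}\hat\xi}\ge\frac1{6+1440/\lambda}.$$
Thus $I(\xi;X^n)\ge\iota(\lambda)$. The coordinates of $\Theta$ are independent, and at most $|\mathcal X|!$ sequences share a pattern. Hence
$$I(\Theta;\Psi^n)\ge\sum_\xi I(\xi;X^n)-\ln\big((K+2J+1)!\big)\ge K\Gamma-C(J+1)L.$$

Conditioning the prior on membership in $\mathcal M(s)$ reduces this information by at most $\ln2+n^{-2}\cdot nL\le2$. Finally, for any prior on the class and any $Q$, the average of $D(P_{\Psi^n}\|Q)$ is at least the mutual information. ∎

### 6.2 Theorems 1 and 2

**Lemma 8.** *Suppose all $s_j>0$, and put $\tau_n=\tau(4000L,n^{1/5})$. There is $c_s>0$ such that $\rho_n(\mathcal M(s))\ge c_s\min(1,\tau_n)$ for all large $n$ with $\tau_n\ge n^{-1/2}$.*

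*Proof.* Let $J=\lfloor n^{1/5}\rfloor$, $m=\lceil1500L\rceil$ and $w_j=\min(s_{2j+4},s_{2m+4})$ for $j\le J$. If $\|w\|_2>1$, scale $w$ to have norm 1. Then $\omega=\|w\|_2$ satisfies $\min(1,\tau_n)/\sqrt2\le\omega\le1$.

Use the untied version with
$$p_j=\gamma^2w_j^2/\omega^2,\qquad f_j=\gamma^2w_j^2/\omega,\qquad K=\lfloor nf_m\rfloor,$$
where $\gamma=\gamma(s)>0$ is small. Then (4) holds and $f_j/\sqrt{p_j}=\gamma w_j$. Since $f_m\ge\gamma^2\omega/J$, we have $K\ge n^{1/4}\ge J$ for large $n$.

*Spectrum.* The Frobenius norm of $\widetilde G$ is at most $8\gamma$. So for small $\gamma$ and every $\Theta$,
$$\sigma_1\le10\gamma\le\min(s_4,1/2).$$

The matrix $\widetilde G$ has two blocks, with disjoint rows and disjoint columns. The first has entries
$$\frac1{\sqrt{K\pi_x}}\cdot\frac{a_{xj}}{\sqrt K}\cdot\frac{f_j}{\sqrt{\pi_{j^+}}},$$
whose outer factors are at most $\sqrt8$ and $\gamma w_j$. The second block is analogous.

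A $K\times J$ matrix with $J\le K$ and independent centered entries in $[-1,1]$ has norm at most $C\sqrt K$ with probability at least $1-2e^{-K}$ [13, Theorem 4.4.5]. Apply this to $[a_{xj}-3/2]$ and $[b_{xj}-3/2]$, and suppose both bounds hold.

From $\widetilde G+\widetilde H$, remove $\widetilde H$, the two rank-one parts coming from the mean $3/2$, and the first $j-1$ probes of each block. The removed matrix has rank at most $2j+2$. The remainder has norm at most $C\gamma w_j\le s_{2j+4}$, and it vanishes if $j>J$. By (5), both $\sigma_{2j+3}$ and $\sigma_{2j+4}$ are at most $s_{2j+4}$. So the chain lies in $\mathcal M(s)$ with probability at least $1-4e^{-K}$.

*Information.* We have $Tf_j\ge w_j^2/w_m^2$, and this ratio is at most 1. Also $\omega^2/w_m^2\ge m\ge1500\ln K$. Therefore
$$\Gamma\ge\frac{2\omega^2}{1500w_m^2}-\ln K\ge\frac{\omega^2}{1500w_m^2}.$$
Lemma 7 gives $n\rho_n\ge n\gamma^2\omega/3000-Cn^{1/5}L$. The last term is negligible because $\omega\ge(2n)^{-1/2}$. ∎

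*Completion of Theorem 2.* Under its hypothesis, $\tau_n\ge\tau(4000L,8000L)\asymp s_{\lceil L\rceil}\sqrt L$, which exceeds $n^{-1/2}$ and tends to zero. Lemma 8 gives the lower bound. ∎

*Completion of Theorem 1.* Suppose $\tau(m,2^m)\ge\varepsilon>0$ for infinitely many $m$. Then all $s_j>0$. For large such $m$, the two intervals $(4000\ln n,\,n^{1/5}]$ with $n=\lfloor e^{m/4000}\rfloor$ and $n=32^m$ cover $(m,2^m]$. One of these two values of $n$ has $\tau_n\ge\varepsilon/\sqrt2$. By Lemma 8, $\limsup\rho_n(\mathcal M(s))>0$. Hence condition 1 implies condition 3. ∎

### 6.3 Theorem 3

We use the tied version, in which one singular direction carries both $a_{xj}$ and $b_{xj}$. Here $G=\sum_jg_ju_jv_j^T$, where the non-zero entries of $u_j,v_j$ are
$$u_j(x)=a_{xj}/K,\qquad v_j(y)=b_{yj}/K,\qquad u_j(j^-)=v_j(j^+)=f_j/g_j.$$
The $j$-th term of $\widetilde G$ thus has norm at most
$$g_j\Big(32+\frac{f_j^2}{g_j^2(f_j+p_j)}\Big).\tag{6}$$

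*Finitely many non-zero $s_j$.* Take $J=r-1$, $p_j=0$, $g_j=\gamma$ and $f_j=\gamma^2$. By (5) and (6), $\sigma_1\le33J\gamma$ and $\sigma_{J+1}=0$. For small $\gamma=\gamma(s)$, Lemma 7 applies with
$$\Gamma\ge(J+\tfrac12)\ln(n/K)-\ln K-O(1).$$
Choose $K=\lfloor\varepsilon n^{(2J+1)/(2J+3)}\rfloor$ with $\varepsilon=\varepsilon(s)$ small. Then $\Gamma\ge1$, so $\rho_n\ge c_sn^{-2/(2r+1)}\ge c_s\eta_n$.

*All $s_j>0$.* Let $m$ attain the maximum defining $\eta=\eta_n$. Each fixed term in that maximum is eventually exceeded by the next one. Hence $m\to\infty$ and $\eta=n^{-o(1)}$. Comparing the terms $m$ and $m-1$ gives $s_m\ge\eta$, so fast decay gives $m=\eta^{-o(1)}$.

Take $J=m-2$ and
$$g_j=\gamma s_{j+2}/J,\qquad p_j=\gamma^2/J^2,\qquad f_j=g_j\sqrt{p_j}.$$
Then (6) is at most $33g_j$. Removing $\widetilde H$ and the first $j-1$ terms of $\widetilde G$ in (5) gives $\sigma_{j+2}\le33\gamma s_{j+2}$. Also $\sigma_1\le35\gamma$. For small $\gamma=\gamma(s)$, condition (4) and the hypotheses of Lemma 7 hold.

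Since $s_3\cdots s_m\ge s_1\cdots s_m=n\eta^{J+7/2}$ and $K\le n$,
$$\Gamma\ge J\ln\frac{T\gamma^2}{400J^2}+\Big(J+\frac72\Big)\ln\eta.$$
Put $T_0=1200J^2\gamma^{-2}\eta^{-1-7/(2J)}=\eta^{-1-o(1)}$ and $K=\lfloor n/T_0\rfloor$. Then $\Gamma\ge1$, and $K=n^{1-o(1)}$ dominates $(J+1)L$. We conclude that $\rho_n\ge1/(4T_0)=\eta^{1+o(1)}$. ∎

## Appendix A

### A.1 Proof of Lemma 5

We use two known coding bounds.

- For each $\ell$ there is a pattern distribution $Q_\ell$ with $P(\psi)\le\exp\big(C\ell^{1/3}(\ln3\ell)^C\big)Q_\ell(\psi)$ for every i.i.d. source and every pattern $\psi$ of length $\ell$ [3].
- On an alphabet of size $A$, the add-one rule gives each sequence of length at most $n$ at least $(n+1)^{-A}$ times its probability under any i.i.d. law.

*The predictor.* Let $R$ be the uniform mixture of the following laws on class sequences in $\{0,\dots,n\}^n$. There are at most $2n^2$ of them.

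1. For $M'M''\le n$, view the labels $1,\dots,M'M''$ as pairs $(y',y'')$. Draw $y_1''$ uniformly. Use add-one rules, one for each context, for $y_t'$ given $y_t''$ and for $y_{t+1}''$ given $y_t'$.
2. For $M,B\le n$, use the add-one rule on successive blocks in $\{0,\dots,M\}^B$. Use the uniform law on any incomplete last block.

Draw a class sequence from $R$. For each non-zero class occurring $\ell\ge1$ times, draw a pattern for its positions from $Q_\ell$. At each time also draw an independent pointer, equal to $0$ with probability $1-1/n$ and to each of $1,\dots,n$ with probability $n^{-2}$. A non-zero pointer at a class-$0$ position names the previous occurrence of that symbol.

These data determine a pattern, with inconsistent data decoded arbitrarily. Its law is $Q_n^*$.

*A common bound.* Put $Y_t=c(X_t)$. In part (a), take $c=(c',c'')$ with class $0$ empty, so $Z=X$. Let $\bar P$ be the law that draws classes from $R$ and then draws each $Z_t$ independently from its true marginal law within its class.

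Under $\bar P$, the subsequence in each class is i.i.d. By the first coding bound and concavity of $\ell^{1/3}$, replacing its pattern laws by the $Q_\ell$ costs at most $CL^CM^{2/3}n^{1/3}$ in log-probability, for every outcome. The true pointers have expected code length at most $2+2L\,E[N_0]$, where $N_0$ counts repeat occurrences of class-$0$ symbols. Data processing now gives
$$n\,\mathrm{Reg}_n(Q_n^*,X)\le\Delta+CL^CM^{2/3}n^{1/3}+2+2L\,E[N_0],\tag{7}$$
where
$$\Delta=D(P_{Z^n}\|\bar P)=nH(Z_1\mid Y_1)-H(Z^n)+E[-\ln R(Y^n)].$$

*Part (a).* Here $N_0=0$. Compare component 1 of $R$ with the true one-step conditional laws. This gives
$$E[-\ln R(Y^n)]\le nH(Y_1)-(n-1)I(c'(X_1);c''(X_2))+CML.$$
Since $H(X^n)=nH(X_1)-(n-1)I(X_1;X_2)$,
$$\Delta\le(n-1)\big[I(X_1;X_2)-I(c'(X_1);c''(X_2))\big]+CML.$$
The bracket equals $I(X_1;X_2\mid c'(X_1))+I(c'(X_1);X_2\mid c''(X_2))$. Data processing in the second term, followed by (7), proves (a).

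*Part (b).* The chain rule and stationarity give $H(Z^n\mid Y^n)\ge nH(Z_0\mid U,V,Y_0)$. Hence
$$\Delta\le nI(Z_0;U,V\mid Y_0)+E[-\ln R(Y^n)]-H(Y^n).$$
Component 2 of $R$ gives
$$E[-\ln R(Y^n)]\le\lfloor n/B\rfloor H(Y^B)+CL(M+1)^B.$$
Each block shares information at most $I(U;Z_0,V)$ with the earlier blocks, an argument also used in [14]. So
$$H(Y^n)\ge\lfloor n/B\rfloor\big(H(Y^B)-I(U;Z_0,V)\big).$$
Substitute in (7), and bound $E[N_0]$ by a union bound over lags. ∎

### A.2 Proof of Lemma 6

A bar denotes conditional expectation given the class.

**Claim.** *Let $W\in\mathbb R^m$ be a function of $U$ with $EW_j^2\le w_j^2$, and let $0<\delta\le\min_jw_j$. There is a partition into at most $5\ln\Lambda\prod_j(8w_j/\delta)$ classes, with one possibly empty exceptional class $\mathcal B$, such that*
$$\Pr(\mathcal B)\le\Lambda^{-2},\qquad E\big[|W-\bar W|^2\,1_{\mathcal B^c}\big]\le5m\delta^2.$$

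*Proof.* The case $m=0$ is trivial. Otherwise put $\zeta=(m^{-1}\sum_jW_j^2/w_j^2)^{1/2}$ and $\mathcal B=\{\zeta>\Lambda\}$. Since $E\zeta^2\le1$, we have $\Pr(\mathcal B)\le\Lambda^{-2}$.

Let $h$ be the least power of two that is at least $\max(1,\zeta)$, so $Eh^2\le5$. Round $W_j/(h\delta)$ toward zero to an integer $z_j$. Outside $\mathcal B$, classify by $(h,z)$. The error bound follows from $|W-h\delta z|^2\le mh^2\delta^2$.

Outside $\mathcal B$ there are at most $\log_2\Lambda+2$ values of $h$. Also $\sum_jz_j^2\delta^2/w_j^2\le m$, so the number of vectors $z$ is at most
$$e^m\prod_j\sum_{i\in\mathbb Z}e^{-i^2\delta^2/w_j^2}\le\prod_je\,(1+1.8\,w_j/\delta)\le\prod_j8w_j/\delta.\qquad∎$$

From now on, expectations and norms refer to the product of the marginals of $U$ and $V$. Bars average over $u$ within its class, with $v$ fixed. The density of the joint law is
$$k(u,v)=1+\sum_{j\ge1}\sigma_j\phi_j(u)\chi_j(v),$$
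with orthonormal systems $\{1,\phi_j\}$ and $\{1,\chi_j\}$. Let $k_m$ be its truncation at $j=m$. Then
$$I(U;V\mid c(U))=E[k\ln k-\bar k\ln\bar k],\qquad\|k-k_m\|=e_m,\qquad\|k_m-\bar k_m\|\le\sqrt m.$$

*Part (a).* Let $f\ge0$ have mean $a>0$ and standard deviation $b$. Using $\ln x\le x-1$ twice,
$$E\,f\ln\frac fa=E\,f\ln\frac f{a+b}+a\ln\frac{a+b}a\le\frac{E(f-a-b)^2}{a+b}\le2b.$$
Apply this to $k$ for each class and each $v$. Then use Cauchy–Schwarz separately on $\mathcal B^c$ and $\mathcal B$:
$$I(U;V\mid c(U))\le2\|(k-\bar k)1_{\mathcal B^c}\|+2\|k-\bar k\|/\Lambda.$$
Choose the partition of the Claim for $W_j=\sigma_j\phi_j$, $w_j=\max(s_j,\theta)$ and $\delta=\theta$. By orthonormality of the $\chi_j$, the first norm is at most $\sqrt{5m}\,\theta+e_m$. The second is at most $\sqrt m+e_m$.

*Part (b).* We quantize the sum of a singular coordinate and the corresponding coordinate of the log-density. Quantizing a point plus a gradient is a device from convex approximation [15]. For the power law of quantization loss when $V$ has a fixed alphabet, see [16].

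Put $\epsilon=1/\Lambda$ and $g=\ln(k+\epsilon)$. Since $-\ln\Lambda\le g\le\sqrt k$ and each row of $k$ has mean 1,
$$\|g(u,\cdot)\|\le2\ln\Lambda\quad\text{for every }u.\tag{8}$$
For $x\ge0$, the difference $(x+\epsilon)\ln(x+\epsilon)-x\ln x$ lies in $[\epsilon\ln\epsilon,\ \epsilon(1+x)]$. This and the convexity of $(x+\epsilon)\ln(x+\epsilon)$ give
$$I(U;V\mid c(U))\le E[g(k-\bar k)]+(2+\ln\Lambda)/\Lambda.\tag{9}$$

Let $g_j(u)=\langle g(u,\cdot),\chi_j\rangle$. By (8), the Claim applies with
$$W_j=\tfrac12\sqrt{\sigma_j}\,(\phi_j+g_j),\qquad w_j=2\ln\Lambda\sqrt{\max(s_j,\theta)},\qquad\delta=2\ln\Lambda\,\sqrt\theta.$$
It gives the stated number of classes. Since $\mathcal B^c$ is a union of classes and $ab\le(a+b)^2/4$,
$$\begin{aligned}E\big[g(k_m-\bar k_m)1_{\mathcal B^c}\big]&=\sum_{j\le m}\sigma_jE\big[(\phi_j-\bar\phi_j)(g_j-\bar g_j)1_{\mathcal B^c}\big]\\&\le E\big[|W-\bar W|^21_{\mathcal B^c}\big]\le20\,m\theta(\ln\Lambda)^2.\end{aligned}$$
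By (8) and Cauchy–Schwarz, the corresponding term on $\mathcal B$ is at most $2\sqrt m\ln\Lambda/\Lambda$. The tail $k-k_m$ contributes at most $2e_m\ln\Lambda$. Substituting these three bounds in (9) proves (b). ∎

## References

[1] I. J. Good, "The population frequencies of species and the estimation of population parameters," *Biometrika*, 1953.

[2] A. Orlitsky, N. P. Santhanam and J. Zhang, "Always Good Turing: Asymptotically optimal probability estimation," *Science*, 2003.

[3] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky and A. T. Suresh, "Tight bounds for universal compression of large alphabets," *ISIT*, 2013.

[4] G. I. Shamir, "Universal lossless compression with unknown alphabets: The average case," *IEEE Trans. Inf. Theory*, 2006.

[5] A. Orlitsky and A. T. Suresh, "Competitive distribution estimation: Why is Good-Turing good," *NeurIPS*, 2015.

[6] Y. Han, J. Niles-Weed, Y. Shen and Y. Wu, "Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation," arXiv:2509.07355.

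[7] P. Chandra, A. Thangaraj and N. Rajaraman, "How good is Good-Turing for Markov samples?," arXiv preprint, 2021.

[8] A. Pananjady, V. Muthukumar and A. Thangaraj, "Just Wing It: Near-optimal estimation of missing mass in a Markovian sequence," *JMLR*, 2024.

[9] M. Skorski, "Leave-window-out: Optimal variance and estimation rates for Markovian missing mass," arXiv:2612.00443.

[10] A. K. Dhulipala and A. Orlitsky, "Universal compression of Markov and related sources over arbitrary alphabets," *IEEE Trans. Inf. Theory*, 2006.

[11] M. Falahatgar, M. Ohannessian, A. Orlitsky and V. Pichapati, "Towards competitive N-gram smoothing," *AISTATS*, 2020.

[12] P. F. Brown, V. J. Della Pietra, P. V. deSouza, J. C. Lai and R. L. Mercer, "Class-based n-gram models of natural language," *Computational Linguistics*, 1992.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

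[14] V. Sharan, S. Kakade, P. Liang and G. Valiant, "Prediction with a short memory," *STOC*, 2018.

[15] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, 1975.

[16] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law," *IEEE Trans. Inf. Theory*, 2019.
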